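# ETH-Tight Lower Bounds for School Bus Approximation Schemes on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the School Bus Problem, the *regret* of a child is the amount by which the bus ride to school is longer than a shortest path. For a fixed fleet of unlimited capacity on a tree, Bock, Grant, Könemann and Sanità approximated the minimum maximum regret within a factor 13.5. Becker and Paul later gave a polynomial time approximation scheme.

We determine how fast such a scheme can be. Under the Exponential Time Hypothesis (ETH), a $(1+\varepsilon)$-approximation on $n$-vertex trees needs time $n^{\Omega(1/\varepsilon)}$ for every sufficiently small fixed $\varepsilon$, even with unit edge lengths. If the buses have a capacity that may be exceeded by a factor $1+\delta\le 3/2$, the bound rises to $n^{\Omega(1/(\varepsilon\delta))}$. We also give an algorithm that attains both exponents up to constant factors.

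**Keywords** Vehicle routing · Approximation scheme · Exponential Time Hypothesis

## 1 Introduction

A school bus service is judged by the number of buses it needs and by the detours it imposes on its passengers. Bock, Grant, Könemann and Sanità [3] began the study of approximation algorithms for this trade-off, with an emphasis on tree networks.

Formally, we are given a tree $T=(V,E)$ on $n$ vertices with lengths $d:E\to\mathbb Z_{\ge0}$, a school $s\in V$, and a set $W\subseteq V$ of children. A *route* is a walk ending at $s$, together with the children it serves. The regret of a child $w$ is the length of its ride minus $d(w,s)$. The *School Bus Problem* (SBP) asks for the fewest routes that serve all children, with regret at most $R$ and at most $C$ children per route. In the *School Bus Problem with Regret minimization* (SBP-R), the number $N$ of routes is given and the maximum regret is minimized.

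For the SBP-R on trees with unlimited capacity, the factor 13.5 of [3] was improved to $1+\varepsilon$ by Becker and Paul [2], in time $n^{\mathrm{poly}(1/\varepsilon)}$. Further progress must therefore concern the running time. The hardness proof in [3] leaves ample room for this. It uses stars, which behave like identical parallel machines, and scheduling on those has an *efficient* approximation scheme (EPTAS), with running time $f(\varepsilon)n^{O(1)}$ for a computable $f$ [1]. Our goal is to find the best exponent of $n$ on general trees.

### 1.1 Our Results

We show that the uncapacitated SBP-R on trees has no EPTAS unless FPT = W[1]. Under ETH, a $(1+\varepsilon)$-approximation needs time $n^{\Omega(1/\varepsilon)}$ for every sufficiently small fixed $\varepsilon$.

To include capacities, let $\varepsilon,\delta\in(0,\frac12]$. An *$(\varepsilon,\delta)$-approximation* receives an instance with values $N,R,C$ and does one of two things. Either it serves all children by at most $N$ routes with regret at most $(1+\varepsilon)R$ and at most $(1+\delta)C$ children each, or it correctly reports that $N$ routes of regret $R$ and capacity $C$ do not suffice. Under ETH, this needs time $n^{\Omega(1/(\varepsilon\delta))}$ for every fixed $\delta$ and sufficiently small fixed $\varepsilon$. All our lower bounds hold with unit edge lengths (Theorems 1 and 2).

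Finally, we show that both exponents are optimal up to constant factors. We give an $(\varepsilon,\delta)$-approximation on trees with running time $f(\varepsilon,\delta)\,n^{O(1/(\varepsilon\delta))}$. It yields a $(1+\varepsilon)$-approximation for the uncapacitated SBP-R in time $f(\varepsilon)\,n^{O(1/\varepsilon)}$ (Theorem 3). Throughout, we omit a fixed polynomial in the bit length of the numbers, and we do not optimize $f$.

### 1.2 Related Work

The closest work is [2]. Its dynamic program counts routes exactly for each rounded load, with $\Theta(\varepsilon^{-4})$ load values in the version presented in detail. Its school bus results assume unlimited capacity. We know of no earlier result that excludes an EPTAS for the SBP-R on trees. In general graphs, Friggstad and Swamy [8] gave the first constant factor for the SBP. Zhao and Xiao [17] obtain a factor 5, or 4 without capacities.

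Chen and Marx [4] showed that covering a tree by $N$ rooted tours of bounded *length* is fixed-parameter tractable in the length bound. Theorem 2 shows that the analogous problem for *regret* is W[1]-hard.

Our reduction passes through scheduling with hierarchical machine restrictions, which has a polynomial time approximation scheme [14]. Passing a truth value along exactly filled machines by pairs of nearly equal jobs is a known device, used by Maack and Jansen [13] for interval restrictions. Here the restrictions are one-sided, and we store information in the multiplicities of the unused jobs.

Our algorithm borrows the partition of a skeleton into paths from [3] and the reassignment of small branches from [2]. It groups small vectors by direction, as in vector scheduling [5], and shifts groups as in linear grouping [7]. Approximate counting on a decomposition of logarithmic depth follows Lampis [11]. The new step combines *exact* counts for coarse load classes with *approximate* counts for fine ones, and then spreads the errors so that each bus suffers at most one.

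## 2 Preliminaries

We root $T$ at $s$. Let $P(v)$ be the path from $s$ to $v$, and call its subpaths *vertical*. For $X\subseteq V$, let $T[X]=\bigcup_{x\in X}P(x)$. Writing $d(F)$ for the total length of an edge set $F$, define

$$\rho(X)=\min_{v\in V}\ d\big(T[X]\setminus P(v)\big).$$

The function $\rho$ is monotone. For nonempty $X$, the minimum is attained at a vertex of $X$ farthest from $s$.

**Proposition 1** *The smallest regret of a route serving a set $S$ of children is $2\rho(S)$.*

*Proof* We may start the route at the first child $v$ that it picks up, and this child has the largest regret [3, Proposition 1]. The route uses each edge of $P(v)$ at least once and each other edge of $T[S]$ at least twice. Following $P(v)$ and touring the subtrees that hang off it attains these bounds. □

Vectors are compared coordinatewise, $\|u\|$ is the sum of the coordinates of $u$, and $\mathbf 1=(1,1)$. We use ETH in the form given by the sparsification lemma [10]: for some $\gamma_0>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\gamma_0m})$.

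In *Vector Subset Sum*, we are given $z_1,\dots,z_\ell,t\in\mathbb Z_{\ge0}^r$ with $t\le Z:=\sum_j z_j$. We ask for $\xi\in\{0,1\}^\ell$ with $\sum_j\xi_jz_j=t$. The *size* of an instance is $\ell+\|Z\|$. The next lemma is known (see [9] for the second part), and we include its short proof.

**Lemma 1** (i) *For fixed $r$, 3-SAT with $m$ clauses reduces in polynomial time to Vector Subset Sum of dimension $r$ and size $O(2^{11m/r})$.*

(ii) *With numbers in unary, Vector Subset Sum is W[1]-hard with parameter $r$.*

*Proof* (i) Introduce a 0/1 unknown for each literal, and require complementary literals to sum to 1. For each clause, require its literals and two new unknowns to sum to 3. This gives at most $4m$ equations, each with at most five terms. Divide them into $r$ groups of at most $\lceil4m/r\rceil$, and read each group as a number in base 6. No carries occur, and $6^4<2^{11}$.

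(ii) We reduce from Multicolored Clique, which is W[1]-hard in the number of colors [6]. Number the vertices $1,\dots,\nu$. There is a coordinate with target 1 for each color and each unordered pair of colors, and one with target $\nu$ for each ordered pair. A vertex $v$ of color $i$ gives a vector with 1 in coordinate $i$ and $v$ in every coordinate $(i,j)$. An edge $vw$ with colors $i,j$ gives a vector with $1,\ \nu-v,\ \nu-w$ in coordinates $\{i,j\},\ (i,j),\ (j,i)$. The solutions are exactly the multicolored cliques. If $t\not\le Z$, the answer is no. □

We also use two classical results. An integer linear program with $k$ variables can be solved in time $f(k)$ times a polynomial in its encoding length [12]. The second result concerns rounding.

**Lemma 2** [16] *Suppose jobs of size at most $\mu$ are assigned fractionally to machines. Each job can be assigned entirely to a machine that holds a positive fraction of it, so that no load grows by more than $\mu$.*

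## 3 Lower Bounds on Trees

We first encode Vector Subset Sum as a packing problem with small integers. We then realize the packing problem on a tree and derive the lower bounds.

### 3.1 Ordered Packing

In *ordered packing*, there are bins $1,\dots,N$ with capacities in $\mathbb Z_{>0}^2$ and items with vectors in $\mathbb Z_{>0}^2$. Each item is *released* at some bin and may go to that bin or a later one. An *exact packing* assigns all items and fills every bin exactly.

The construction rests on two observations.

- If a bin must take two equal bits out of $\{x,0,1\}$, it takes $x,x$ and leaves $1-x$. One bit can thus be carried through arbitrarily many bins.
- Vectors with coordinates $O(p)$ and $O(q)$ can address $pq$ different counters.

Fix $p\ge2$, $q\ge1$, and a Vector Subset Sum instance of dimension $r=pq-1$. Enumerate $\{1,\dots,p\}\times\{1,\dots,q\}$ as $(a_i,b_i)$ for $i=0,\dots,r$, and let $B=4p+4$. We use the following items and bins, where $x\in\{0,1\}$.

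| Object | Vector |
|---|---|
| signal $x$ | $(B+x,\ 1)$ |
| stopper $x$ | $(3B+x,\ 1)$ |
| token $(i,x)$ | $(3B+4a_i+2x,\ b_i)$ |
| end bin | $(4B+1,\ 2)$ |
| $i$-bin | $(5B+4a_i+2,\ b_i+2)$ |

The bins form $\ell$ consecutive *blocks*. Block $j$ begins and finishes with an end bin. In between, for each $i=1,\dots,r$, it has $z_{j,i}$ pairs consisting of an $i$-bin followed by a $0$-bin. Thus $N=2(\ell+\|Z\|)$.

One signal of each value is released at every bin that is not the last of its block. The remaining items are released at bin 1:

- $\ell$ stoppers of each value;
- for each $i\ge1$, $t_i$ token pairs $(i,1),(0,0)$ and $Z_i-t_i$ token pairs $(i,0),(0,1)$.

**Observation 1** *The sum of the item vectors equals the sum of the capacities.*

Indeed, two end bins balance one pair of opposite signals and one pair of opposite stoppers. An $i$-bin and a $0$-bin balance two pairs of opposite signals and a token pair $(i,x),(0,1-x)$.

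**Lemma 3** *An exact packing exists if and only if the Vector Subset Sum instance has a solution. If $q=1$, this remains true when second coordinates are ignored.*

*Proof* Consider an exact packing, and a bin for which at most three signals are released and not used by earlier bins. We first look at first coordinates. The capacity lies strictly between $4B$ and $6B$, stoppers and tokens lie in $[3B,4B-2]$, and three signals sum to less than $4B$. Hence the bin contains exactly one stopper or token.

In an end bin, the remaining space lies in $[3,B+1]$, so there is exactly one signal. In an $i$-bin it lies in $[B+8,3B-2]$, so there are exactly two signals, say $x$ and $x'$. The third item then has first coordinate $3B+4a_i+2-x-x'\ge3B+4$, and is a token. Parity gives $x=x'$, so this token is $(i',1-x)$ with $a_{i'}=a_i$. The second coordinate gives $b_{i'}=b_i$, which is automatic if $q=1$. Hence $i'=i$.

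We now follow the bins in order. By induction, no signal is left over when block $j$ begins. Its first bin leaves one signal, whose value we call $1-\xi_j$. An $i$-bin or $0$-bin that inherits a signal $x$ has the signals $x,0,1$ available. It takes $x,x$ and leaves $1-x$. The last bin takes the one remaining signal. In particular, at most three signals are ever available.

The inherited value alternates, so every $i$-bin of block $j$ with $i\ge1$ contains a token $(i,\xi_j)$. Counting the tokens $(i,1)$ gives $\sum_j\xi_jz_{j,i}=t_i$.

Conversely, let $\xi$ be a solution. Put signal $\xi_j$ and stopper $1-\xi_j$ in the first bin of block $j$, and fill the inner bins as just described. Put signal $1-\xi_j$ and stopper $\xi_j$ in the last bin. This uses exactly the supplied items. □

### 3.2 From Packings to Bus Routes

Set
$$D=6B,\qquad C=q+4,\qquad R=2C(2D+1).$$
All edges have unit length. The *broom* of a vector $(a,b)$ is a path of $2Ca$ edges, its *handle*, with $b$ leaves attached at the far end. Each of these leaves houses a child.

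Take a path through vertices $s=v_1,v_2,\dots,v_N$, with consecutive ones at distance $R$. For each item released at bin $j$, attach its broom at $v_j$. For each bin $j$, of capacity $(a,b)$, attach at $v_j$ a path of length $R$ that ends in the two brooms of $(D-a,1)$ and $(D-a,C-b-1)$. Both vectors are positive. We call this path with its two brooms *leg $j$*. The tree has $O(NR)$ vertices and, by Observation 1, exactly $NC$ children.

**Lemma 4** (i) *If the Vector Subset Sum instance has a solution, then $N$ routes of regret at most $R$ and capacity $C$ serve all children.*

(ii) *Suppose at most $N$ routes of regret less than $(1+\frac1{2D+1})R$ serve all children. If each has at most $C$ children, or if $q=1$, then the Vector Subset Sum instance has a solution.*

*Proof* (i) Take an exact packing. Bus $j$ starts at a leaf of leg $j$, and serves this leg and the items of bin $j$. These are $C$ children. Off its direct path to $s$, it covers handles of total length $2CD$ and $C-1$ leaf edges. Its regret is at most $R$ by Proposition 1.

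(ii) The set $S$ served by any bus has $\rho(S)<2C(D+1)\le R$. A bus with children in two legs would have $\rho(S)\ge R$. So each leg is served entirely by its own bus, and we number the buses accordingly.

Bus $j$ serves no item attached at a later vertex $v_{j'}$. Otherwise $T[S]$ would contain both leg $j$ and the path from $v_j$ to $v_{j+1}$, and again $\rho(S)\ge R$. Brooms have height less than $R$, so the farthest child of bus $j$ lies in leg $j$.

Let bin $j$ have capacity $(a,b)$. Let $A$ be the sum of the first coordinates of all items of which bus $j$ serves at least one child. Then
$$2C(D-a+A)\le\rho(S)<2C(D+1),$$
and so $A\le a$. Summing over $j$ and using Observation 1, we see that equality always holds and that no item is shared between buses. We thus have a packing that is exact in the first coordinate. If each bus has at most $C$ children, then each has exactly $C$, and the packing is exact in both coordinates. Lemma 3 applies in either case. □

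### 3.3 Hardness of Fast Approximation

**Theorem 1** *Assume ETH. There is a constant $\gamma>0$ such that the following hold for all fixed $\varepsilon\in(0,\gamma]$ and $\delta\in(0,\frac12]$, even on trees with unit edge lengths.*

(i) *The uncapacitated SBP-R has no $(1+\varepsilon)$-approximation with running time $O(n^{\gamma/\varepsilon})$.*

(ii) *There is no $(\varepsilon,\delta)$-approximation with running time $O(n^{\gamma/(\varepsilon\delta)})$.*

*Proof* Let $\gamma=\min\{1/200,\ \gamma_0/52800\}$, and choose
$$p=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor,\qquad q=\max\Big\{1,\Big\lfloor\frac1{6\delta}\Big\rfloor\Big\}.$$
Then $p\ge2$ and $r=pq-1\ge pq/2\ge1/(4800\,\varepsilon\delta)$. Moreover $2D+1=48p+49<1/\varepsilon$. If $q>1$, then $C=q+4<1/\delta$, so a route with at most $(1+\delta)C$ children has at most $C$.

Given a formula with $m$ clauses, apply Lemma 1(i) and build the tree. It has $n=O(2^{11m/r})$ vertices, since $p$ and $q$ are fixed. By Lemma 4, an $(\varepsilon,\delta)$-approximation returns routes if and only if the formula is satisfiable. Building the tree takes time $O(n^2)$, and $\gamma/(\varepsilon\delta)\ge2$. An algorithm as in (ii) would therefore solve 3-SAT in time $O(2^{11\cdot4800\gamma m})=O(2^{\gamma_0m})$, contrary to ETH.

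For (i), take $\delta=\frac12$. Then $q=1$, and Lemma 4(ii) does not use the capacity. A $(1+\varepsilon)$-approximation returns regret at most $(1+\varepsilon)R$ if and only if the formula is satisfiable, and the same calculation applies. □

**Theorem 2** *On trees with unit edge lengths, deciding whether $N$ routes of regret at most $R$ suffice is W[1]-hard with parameter $R$, both for unlimited capacity and for $C=5$. Unless FPT = W[1], the uncapacitated SBP-R on these trees has no EPTAS.*

*Proof* Use Lemma 1(ii) with $q=1$ and $p=r+1$. The tree has polynomial size, $C=5$, and $R=O(r)$. Lemma 4 gives the first claim. For the second, run the scheme with $\varepsilon=1/(2D+2)$, which depends only on $r$. □

The same instances settle a question left open by Schwarz [15]. Take $q=1$, and regard bins as machines and first coordinates as processing times. At each bin of capacity $a$, release an extra job of length $2D-a>D$. In a schedule of makespan $2D$, no two extra jobs share a machine, so backward induction puts each on the machine where it is released. By Observation 1 and Lemma 3, makespan minimization with hierarchical restrictions, and hence with tree-hierarchical ones, has no EPTAS unless FPT = W[1].

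## 4 A Matching Approximation Scheme

In this section we show that the exponents in Theorem 1 are optimal. We can afford to count buses exactly in only $O(1/(\varepsilon\delta))$ load classes. Rounding loads this coarsely at every step of a dynamic program would let the errors accumulate. We therefore first make all loads bounded integers, and keep approximate counts for these finer values as well. Only a tiny fraction of the buses in each class then needs to be rounded.

Let
$$k=\lceil32/\min\{\varepsilon,\delta\}\rceil,\qquad \alpha=k^{-3},\qquad \tau=k^{-6}.$$
We may assume $1\le N\le n$. We may also replace $R=0$ by $R=1$, since the regrets in Proposition 1 are even. Scale the lengths so that $R/2=1$, and round them down to multiples of $1/(kn)$. This decreases $\rho$ by at most $1/k$. Delete subtrees without children. Using edges of length zero, arrange that the children are exactly the leaves and that each vertex has at most two downward edges. The tree still has $O(n)$ vertices.

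### 4.1 Reduction to Bounded Integer Costs

For $v\ne s$, let $T_v$ be the subtree below $v$ together with the upward edge of $v$. Its *size* is $d(T_v)+|W\cap T_v|/C$. The *skeleton* $Q$ is the subtree on $s$ and all $v$ for which $T_v$ has size more than $\alpha$. If $Q=\{s\}$, one bus suffices, so assume otherwise.

The leaves of $Q$ are called *anchors*. Partition the vertices of $Q$ into vertical paths $P_a$, where $P_a$ has the anchor $a$ as its lowest vertex. A *branch* is a tree $T_v$ such that $v\notin Q$ and the parent of $v$ is in $Q$. It is *attached* at that parent and has size at most $\alpha$.

We partition the children into *zones*, each with a *base* in $Q$.

- (a) A child located at an anchor forms a zone, based at that anchor.
- (b) The children of a branch of size at least $\tau$ form a zone, based where the branch is attached.
- (c) List the remaining branches attached to $P_a$ from top to bottom. Cut the list greedily into groups of total size in $[\tau,2\tau)$, where the lowest group may be smaller. Each group forms a zone, based at its lowest attachment vertex.

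For a subset $S$ of a zone, let
$$u(S)=\big(d(T[S]\setminus Q),\ |S|/C\big).$$
This function is monotone and subadditive. Suppose a bus receives several such subsets, called *parts*, and $X$ is the set of their bases. Its *charge* is $(\rho(X),0)+\sum_S u(S)$. Every branch of a zone is attached on the path from its base to $s$. Hence the charge is at least $(\rho(U),|U|/C)$, where $U$ is the union of the parts.

**Lemma 5** *Suppose $W$ can be partitioned into $N$ possibly empty sets $S_\beta$ with $\rho(S_\beta)\le1$ and $|S_\beta|\le C$. Then each zone can be split into at most $k$ parts, and the parts assigned to $N$ buses, so that each bus has*

(P1) *at most one part of each zone, and at most $5k^9$ parts in total;*

(P2) *charge at most $(1+14/k)\mathbf 1$.*

*Proof* Let $Q_\beta$ be the set of skeleton vertices in $T[S_\beta]$. Bus $\beta$ will only receive parts based in $Q_\beta$.

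*Step 1: Anchors.* Let the *share* of $\beta$ in an anchor $a$ be $d(T[S_\beta]\cap T_a)+|S_\beta\cap T_a|/C$. The shares in $a$ sum to more than $\alpha$. A path from $s$ uses edges of at most one $T_a$, so apart from one anchor, the shares of $\beta$ sum to at most 2.

Distributing each anchor in proportion to the shares thus gives each bus at most $2k^3+1$ anchors. By flow integrality, we can assign each anchor $a$ to a bus $\beta(a)$ with positive share, keeping this bound. In particular $a\in Q_{\beta(a)}$. A zone of type (a) stays with its bus, which must be $\beta(a)$.

*Step 2: Directions.* A *piece* of $\beta$ is a nonempty intersection of $S_\beta$ with a branch. A path from $s$ has length at most $\alpha$ outside $Q$. Hence, summing over the pieces and type (a) zones of $\beta$,
$$(\rho(Q_\beta),0)+\sum_S u(S)\le(1+\alpha,\ 1).\tag{1}$$

Give a piece with vector $u$ a *direction* $i\in\{1,\dots,k\}$ such that $(i-1)/k\le u_1/\|u\|\le i/k$. With $g_i=(i,\ k+1-i)/k$, we have
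$$u\le\|u\|\,g_i\le u+\frac{\|u\|}k\mathbf 1,\qquad \frac1k\mathbf 1\le g_i\le\mathbf 1.\tag{2}$$

For a zone $Y$ of type (b) or (c), let the part $Y_i$ be the union of its pieces of direction $i$. Let $m(Y_i)$ be the sum of $\|u(S)\|$ over these pieces. Define the *mass* of $Y_i$ as
$$\mu(Y_i)=\min\{m(Y_i),\ k\|u(Y)\|\}.$$
By (2), $u(Y_i)\le\mu(Y_i)g_i$. All masses are at most $k\alpha$, and those of type (c) are at most $2k\tau$.

*Step 3: Reassignment.* Fix a direction $i$. Each piece $S$ of this direction gives its bus a credit of $\|u(S)\|$. Each anchor $a$ gives $\beta(a)$ an extra credit of $2k\tau$. We assign the parts fractionally by paying for their masses with these credits.

A part of type (b) is paid for by its own pieces. Now let $Y^1,Y^2,\dots$ be the type (c) zones of $P_a$, from bottom to top. We pay for $Y^j_i$ with the extra credit of $a$ and the credits of pieces in $Y^1,\dots,Y^{j-1}$. This can be done in order of increasing $j$, since
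$$\sum_{j'\le j}\mu(Y^{j'}_i)\le2k\tau+\sum_{j'<j}m(Y^{j'}_i).$$
Every bus $\beta$ that pays for a part has its base in $Q_\beta$. Only $\beta(a)$ pays for $Y^1_i$.

Apply Lemma 2 separately in each direction. By (1), the pieces of a bus have total norm at most 3. So by (1) and (2), each coordinate of its new charge is at most
$$1+\alpha+\frac3k+k\big(2k\tau(2k^3+1)+k\alpha\big)\le1+\frac{10}k.$$

*Step 4: Small parts.* In a zone $Y$ of type (b) or (c) with $\|u(Y)\|\ge\tau$, the largest part has norm at least $\tau/k$. Merge into it all parts of $Y$ of norm less than $\tau/k^3=k^{-9}$. Their total norm is at most $1/k$ times its own. The parts of a bus have total norm at most 4, so its charge grows by at most $(4/k)\mathbf 1$. This gives (P2).

A bus now has at most $4k^9$ parts from these zones. Every other zone is of type (a) or is a lowest group, and belongs entirely to the corresponding $\beta(a)$. A bus has at most $2(2k^3+1)\le k^9$ such zones. Uniting the parts that a bus receives from the same zone gives (P1) and does not increase the charge. □

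We next pass to integers. Let $K=15k^{10}$ and $L=(1+15/k)K$. Define edge lengths $\hat d$ on $Q$ so that each vertex $v$ has depth $\lfloor Kd(s,v)\rfloor$, and let $\hat\rho$ be the corresponding version of $\rho$. Any set $T[X]\setminus P(v)$ consists of at most $|X|$ edge-disjoint vertical paths, so $|\hat\rho(X)-K\rho(X)|\le|X|$.

Give a nonempty part $S$ the *label*
$$\hat u(S)=\big(\lceil Ku_1(S)\rceil+1,\ \lceil Ku_2(S)\rceil\big).$$
The *cost* of a bus is $(\hat\rho(X),0)+\sum_S\hat u(S)$. For a bus with $j$ parts,
$$K\cdot\text{charge}\le\text{cost}\le K\cdot\text{charge}+3j\,\mathbf 1.\tag{3}$$
In particular, the buses of Lemma 5 have cost at most $L\mathbf 1$.

A *mode* of a zone is the multiset of labels of a partition into at most $k$ parts. All modes, each with a partition realizing it, can be listed in time $(kn)^{O(k)}$. To do so, process the branches bottom-up and store all achievable tuples that give, for each of the $k$ parts, its length and its number of children. There are at most $((kn+1)(n+1))^k$ tuples. Tuples of disjoint subtrees add, and an upward edge adds its length to each nonempty part.

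### 4.2 Exact and Approximate Counts

Attach to the base of each zone a new *zone leaf* by an edge of length zero. Use further such edges to keep at most two downward edges per vertex, and call the resulting tree $\hat Q$.

We describe a bus by *marking* each edge of $\hat Q$ with 0 (unused), 1 (detour) or 2 (direct path). A marking is *valid* at $v$ if at most one downward edge of $v$ has mark 2 and, when $v\neq s$, no downward edge has a larger mark than the upward edge. The edge of a zone leaf has mark 1 if the bus has a part of that zone, and mark 0 otherwise. Among such markings that are valid everywhere, the minimum length of the edges marked 1 is $\hat\rho(X)$.

A *cluster* is a connected vertex set of $\hat Q$ with at most three boundary edges. Starting from the whole tree, we split clusters in two by cutting an edge, until only single vertices remain.

- If there are at most two boundary edges, cut so that each side has at most $3/4$ of the vertices. This is possible because degrees are at most 3.
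- If there are three, let $v$ be the vertex where the paths between them meet, and cut an edge of the cluster at $v$. The side without $v$ has two boundary edges. After at most three such cuts, $v$ is alone.

The resulting hierarchy has depth $h=O(\log n)$.

A *class* of a cluster consists of marks for its boundary edges and a cost in $\{0,\dots,L\}^2$. Classes of two sibling clusters are *compatible* if they agree on the common edge and their costs sum to at most $L\mathbf 1$. Their *sum* is the class of the parent with the inherited marks and the summed cost.

A *histogram* gives a number of buses for each class, with total $N$. For single vertices, we define *admissible* histograms as follows.

- At a zone leaf, choose a mode. There is one bus for each label, with mark 1 and that label as its cost. All other buses have mark 0 and cost zero.
- At any other vertex, each bus has marks that are valid there. Its cost is $(\hat d(e),0)$ if the upward edge $e$ exists and has mark 1, and zero otherwise. At most 27 classes qualify, so these histograms can be enumerated.

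We group the classes of a cluster into *cells*. Each class of cost zero is a cell by itself. Two other classes share a cell if they have the same marks and their costs $(a,b)$ give the same values of $\lfloor2a/(\varepsilon K)\rfloor$ and $\lfloor2b/(\delta K)\rfloor$. There are $O(1/(\varepsilon\delta))$ cells.

Let $\theta=1/(9(h+1)L)$. The *signature* of a histogram records

- for each cell, the exact number of buses in it;
- for each class, which of the sets $\{0\}$ and $[(1+\theta)^i,(1+\theta)^{i+1})$, $i\ge0$, contains its count.

Since $(\log n)^c\le f(c)\,n$, the number of signatures of a cluster is at most
$$(N+1)^{O(1/(\varepsilon\delta))}\cdot O(L\log^2n)^{27(L+1)^2}\le f(\varepsilon,\delta)\,n^{O(1/(\varepsilon\delta))}.\tag{4}$$

A *pairing* for two siblings assigns a nonnegative integer to each compatible pair of classes, with total $N$. It *consumes* its two marginal histograms and *produces* the histogram of the sums.

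**Algorithm 1**

1. Compute the zones, their modes and the cluster hierarchy.
2. For each single vertex, store the signatures of its admissible histograms, each with one witness.
3. For each larger cluster, in bottom-up order, try each of its signatures together with each pair of stored signatures of its two halves. Test whether a pairing produces the former and consumes the latter. If so, store the signature with this pairing as its witness.
4. If nothing is stored for the whole tree, report that $N$ routes do not suffice.
5. Otherwise, follow the witnesses downward from one stored signature, and convert them to routes by Lemma 6 below.

Each test in step 3 is an integer linear program whose number of variables depends only on $L$. By (4) and [12], and since $k=O(1/(\varepsilon\delta))$, steps 1–4 take time $f(\varepsilon,\delta)\,n^{O(1/(\varepsilon\delta))}$.

### 4.3 One Error per Bus

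In step 5, each cluster $G$ has two histograms with the same signature. The histogram $x_G$ is produced at $G$, or is admissible if $G$ is a single vertex. The histogram $y_G$ is consumed by the parent of $G$. For the whole tree, set $y_G=x_G$.

Form a tree $H$ from the hierarchy by replacing each cluster $G$ by two nodes $G^-$ and $G^+$, joined by an edge called a *link*. If $G$ has halves $G_1,G_2$, join $G^-$ to $G_1^+$ and $G_2^+$. A *trace* assigns a class of $G$ to each of $G^-$ and $G^+$, for every $G$, so that

- the classes at $G^-$ and $G^+$ lie in the same cell;
- if $G$ has halves, the class at $G^-$ is the sum of the classes at $G_1^+$ and $G_2^+$.

A link whose two classes differ is a *jump* of the trace. The *actual cost* of a trace is the sum of its costs at the nodes $\{v\}^-$, over all vertices $v$. Cells preserve marks, so a trace determines a marking that is valid everywhere. Its cost at the top of $H$ is at most $L\mathbf 1$, and differs from its actual cost only by the changes at its jumps.

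**Lemma 6** *One can find $N$ traces with histogram $x_G$ at each $G^-$ and $y_G$ at each $G^+$, such that each trace has at most one jump. This takes polynomial time.*

*Proof* Build $N$ traces bottom-up, joining partial traces as the pairings prescribe. To pass from $x_G$ to $y_G$, move only the surplus of each class, and move it to classes of the same cell that have a deficit. This is possible because the cell totals agree.

A *spot* is a node of $H$ together with a class. A trace *passes* the spot if it has that class at that node. Since $x_G$ and $y_G$ have the same signature, their counts for a class differ by at most $\theta$ times either count. Therefore:

(∗) The number of jumps with an end at a given spot is at most $\theta$ times the number of traces passing that spot.

Suppose two traces agree at one end of a link $e$. A *swap* at $e$ exchanges their values on one component of $H-e$. The results are again traces. All histograms are preserved, and so is the multiset of class pairs on each link. Hence (∗) is preserved too.

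Suppose some trace has at least two jumps. We show how to increase the number of traces that have a jump. This can happen at most $N$ times, which proves the lemma.

The end of a link $e$ that *faces* a node, or another link, is the end in the same component of $H-e$. We grow a set $\mathcal B$ of traces and a set $\mathcal S$ of spots.

- Initially, $\mathcal B$ contains all traces with at least two jumps. For each jump of such a trace, put into $\mathcal S$ the trace's spot at an end that faces another of its jumps.
- While some trace outside $\mathcal B$ has exactly one jump $e$ and passes a spot of $\mathcal S$, at a node $w$, add it to $\mathcal B$. Add to $\mathcal S$ its spot at the end of $e$ that faces $w$.

We claim that when this stops, some trace without jumps passes a spot of $\mathcal S$. If not, all traces passing these spots lie in $\mathcal B$.

Consider a trace with $j\ge1$ jumps. Its actual cost is at most $(1+j)L\mathbf 1$. As costs are integral, it has nonzero cost at no more than $2(1+j)L\le4jL$ leaves of $H$. Classes of cost zero are cells by themselves, so it has nonzero cost only at these leaves and their ancestors. These are at most $8(h+1)jL$ nodes. For the same reason, every spot of $\mathcal S$ has nonzero cost.

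Let $J>0$ be the total number of jumps of traces in $\mathcal B$. Each of these jumps has an end in $\mathcal S$, so (∗) gives
$$J\le\theta\sum_{\sigma\in\mathcal S}\#\{\text{traces passing }\sigma\}\le8\theta(h+1)L\,J<J.$$
This contradiction proves the claim.

Following the growth of $\mathcal B$ backward, we obtain distinct traces $\pi_0,\dots,\pi_m$ with $m\ge1$. Here $\pi_0$ has at least two jumps, $\pi_m$ has none, and the others have exactly one. For $i<m$, the traces $\pi_i$ and $\pi_{i+1}$ agree at an end $w_i$ of a jump $e_i$ of $\pi_i$. The end $w_i$ faces $w_{i-1}$ if $i\ge1$, and $w_0$ faces another jump of $\pi_0$.

For $i=m-1,\dots,0$, we maintain a trace $\pi$ without jumps that agrees with $\pi_i$ at $w_i$. Initially $\pi=\pi_m$. Swap $\pi$ and $\pi_i$ at $e_i$. One resulting trace has exactly the jump $e_i$. The other equals $\pi_i$ on the component of $H-e_i$ containing $w_i$, and equals $\pi$ elsewhere.

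If $i\ge1$, this second trace has no jump and agrees with $\pi_{i-1}$ at $w_{i-1}$, so it becomes the new $\pi$. If $i=0$, it keeps another jump of $\pi_0$. In the end all $m+1$ traces have a jump, whereas only $m$ did before. □

**Theorem 3** *For all $\varepsilon,\delta\in(0,\frac12]$, there is an $(\varepsilon,\delta)$-approximation on trees with running time $f(\varepsilon,\delta)\,n^{O(1/(\varepsilon\delta))}$. The uncapacitated SBP-R on trees has a $(1+\varepsilon)$-approximation with running time $f(\varepsilon)\,n^{O(1/\varepsilon)}$.*

*Proof* Suppose $N$ routes of regret $R$ and capacity $C$ suffice. Lemma 5 and (3) give $N$ buses of cost at most $L\mathbf 1$. Mark each of them optimally, and restrict them to each cluster. This gives admissible histograms at the vertices and pairings at all larger clusters. By induction their signatures are stored, so a report in step 4 is always correct.

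If the algorithm reaches step 5, take the traces of Lemma 6. The histogram at each zone leaf comes from a mode, so we can give each part of the corresponding partition to a trace carrying its label. This assigns every child to a bus. The cost of each bus is at most the actual cost of its trace. With at most one jump, this is at most $(L+\varepsilon K/2,\ L+\delta K/2)$.

By (3), and after undoing the initial rounding of lengths, the set $S$ served by a bus satisfies
$$\rho(S)\le1+\frac{16}k+\frac\varepsilon2\le1+\varepsilon,\qquad \frac{|S|}C\le1+\frac{15}k+\frac\delta2\le1+\delta.$$
Proposition 1 turns these sets into the required routes.

For the uncapacitated SBP-R, take $C=n$ and $\delta=\frac12$. Binary search finds an integer $R$ at which the algorithm returns routes, such that $R=0$ or the algorithm fails at $R-1$. This $R$ is at most the optimum, and the routes have regret at most $(1+\varepsilon)R$. □
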